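# How Much Information Can Be Read from a Vector?

Claude

*Autonomous unpublished manuscript*

## Abstract

A superposition code stores a $k$-element subset of $N$ features as a sum of $d$-dimensional codewords. Let $H$ be the entropy of the subset in nats. For random sign codewords and $k=N^\eta$, Gadzinski and Mocanu placed the critical ratio $d/H$ of top-$k$ decoding between $2/(1-\eta)$ and $2(1+\sqrt\eta)/(1-\sqrt\eta)$, and found experimentally that iteration helps. We determine the critical ratio exactly for a hierarchy of decoders that contains both one-step and iterative methods. These decoders are adaptive and have unlimited computing power. Only their access to the dictionary is restricted, by a budget of order $N^\nu$. The critical ratio is

$$C^*(\eta,\nu)=\frac{2\big(\sqrt{1-\nu}+\sqrt{(\eta-\nu)_+}\big)^2}{1-\eta}.$$

At $\nu=0$, this closes the gap for top-$k$ and shows that no processing of $N^{o(1)}$ bits per codeword improves its constant. At $\nu=\eta$, it shows that decoders using $N^{o(1)}$ finite-precision matrix-vector products can read exactly half a nat per dimension, for every $\eta\in(0,1)$. Two steps attain this rate, with asymptotically the same arithmetic cost as top-$k$. The lower bounds use no hardness assumption.

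## 1 Introduction

Sparse autoencoders model an activation vector as a combination $y=Fx$ of a few columns of a large matrix $F$. The columns are called codewords, the matrix a dictionary, and $y$ a **superposition code** for $x$. Multiplying by a large dictionary is expensive, so $x$ is usually estimated from the single product $F^\top y$.

Gadzinski and Mocanu, in *How Much Information Fits in a Vector?* (henceforth GM), asked how many dimensions such an estimate needs. They took $F$ to have independent random signs and $x$ to be a uniformly random $k$-subset of $[N]$, with entropy $H=\ln\binom Nk$. Let $C(\eta;\text{method})$ be the infimum of the constants $C$ for which the method is asymptotically reliable whenever $\omega(1)\le k\le N^\eta$ and $d\ge CH$. Their main result (GM, Corollary 2) is

$$\frac{2}{1-\eta}\le C(\eta;\text{top-}k)\le C(\eta;\mathrm{MAP})\le\frac{2(1+\sqrt\eta)}{1-\sqrt\eta}.\tag{1}$$

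Here top-$k$ selects the $k$ largest coordinates of $F^\top y$, and MAP compares each coordinate with a fixed threshold. In their experiments, three steps of generalized matching pursuit (gMP) roughly halved the required dimension at $\eta=0.3$.

This leaves three questions. Where in (1) is the true constant? How much can iteration gain? And could a much cleverer decoder do better with the same access to the dictionary?

### 1.1 Contributions

We assign each decoder an **access exponent** $\nu\in[0,1)$, which measures how much of the dictionary it examines. Our results are as follows.

1. For every $\eta$ and $\nu$, the critical value of $d/H$ is $C^*(\eta,\nu)$ (Theorem 1). Above it, an explicit decoder succeeds with probability tending to one. Below it, every decoder with that exponent fails with probability tending to one.

2. The upper bound in (1) is exact. It remains a lower bound for decoders that apply $N^{o(1)}$ arbitrary, adaptively chosen binary tests to each codeword.

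3. With any number of steps between $2$ and $N^{o(1)}$, the optimal ratio is $2$. Below this value, no such decoder finds even a constant fraction of the active features. The lower bound covers gMP and finite-precision implementations of iterative thresholding and approximate message passing.

The table gives some values for $\eta=0.3$, where (1) gives the interval $[2.86,6.84]$.

| Access exponent | Example | Dimensions per nat | Dimensions per bit |
|---|---|---|---|
| $0$ | top-$k$ | 6.84 | 4.74 |
| $0.15$ | also read $N^{0.15}$ rows | 4.90 | 3.39 |
| $0.3$ | best $T$-step method, $2\le T\le N^{o(1)}$ | 2 | 1.39 |
| $0.65$ | also read $N^{0.65}$ codewords | 1 | 0.69 |

### 1.2 Relation to Other Work

The model is equivalent to quantitative group testing with a Bernoulli$(1/2)$ design. In that language, Feige & Lellouche (2020) proved the upper bound in (1) for top-$k$, following an analysis of a related design by Gebhard et al. (2019). They also reached $2(1+\sqrt{\eta/(1-\eta)})^2$ by combining thresholding with Gaussian elimination.

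Sharp limits for thresholding are known in related models; see Genovese et al. (2009) and Gao & Stoev (2018). Li et al. (2026) give sharp thresholds for one threshold layer reading a Gaussian superposition code. Garg et al. (2026) prove lower bounds for linear readouts that must work on every sparse input. These limits concern decoders of a prescribed form.

The value $d=2H$ is familiar from Gaussian sparse regression. Bandeira et al. (2022) show that thresholding recovers most of the support above it, and prove low-degree lower bounds for detection. Gamarnik & Zadik (2017) give evidence for an algorithmic barrier of this order through an overlap gap. Our upper bounds combine thresholding with a correction on fresh rows, a device used by Ndaoud & Tsybakov (2020).

The main new results here are the matching lower bounds. Earlier lower bounds for restricted access to a random matrix include Simchowitz et al. (2018) for principal components, Celentano et al. (2020) for first-order methods with a fixed number of iterations, and Rashtchian et al. (2021) for planted problems via communication complexity. We know of no earlier sharp tradeoff between dimension and dictionary access for sparse recovery.

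Our proofs borrow the product structure of transcripts from communication complexity, and an additive energy inequality from de Dios Pont et al. (2021) and Kovač (2022). The division into sections comes from sparse superposition codes (Joseph & Barron, 2012). Treating the nearly known codewords separately is in the spirit of Unruh (2007) and Göös et al. (2017). Stopping at a forbidden overlap follows the logic of overlap gap arguments.

### 1.3 Structure of This Work

- Section 2 defines the code and the decoders.
- Section 3 states the counting bound behind our converses.
- Section 4 gives the main results, which are proved in the appendices.
- Section 5 examines the restrictions of the model.

## 2 Superposition Codes and Dictionary Access

Let $F\in\{-1,1\}^{d\times N}$ have independent uniform entries and columns $F_i$. This is the Rademacher dictionary of GM, multiplied by $\sqrt d$. Let $X$ be an independent uniform $k$-subset of $[N]$, identified with its indicator vector, and put $Y=FX$.

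Write $L=\ln N$. Throughout, $N\to\infty$ and

$$k=N^{\eta+o(1)},\qquad d=(2\gamma+o(1))\,kL\tag{2}$$

for fixed $\eta\in(0,1)$ and $\gamma>0$. Since $H=(1-\eta+o(1))kL$, we have $d/H\to2\gamma/(1-\eta)$. "With high probability" means with probability $1-o(1)$.

### 2.1 Probes and Syntheses

A decoder receives $N,k,d$ and $Y$. It may use randomness and unlimited computation. It learns about $F$ through two kinds of query, each chosen in the light of all earlier answers.

- A **probe** names an index $i$ and any function $\phi:\{-1,1\}^d\to\{0,1\}$. It returns $\phi(F_i)$.
- A **synthesis** names a nonzero $v\in\mathbb Z^N$ with $\|v\|_\infty\le2^B$. It returns $Fv$ and costs $\min(|\operatorname{supp}v|,k)$.

Thus reading an entire codeword is a synthesis of cost $1$. Reading an entire row takes one probe of every codeword.

**Definition.** Suppose that on every input a decoder probes each codeword at most $b$ times and has total synthesis cost at most $m$. It has **access exponent** $\nu\in[0,1)$ if

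$$b,m\le N^{\nu+o(1)},\qquad b=o(k),\qquad B\le N^{o(1)}.$$

These classes grow with $\nu$. The condition $b=o(k)$ is automatic for $\nu<\eta$. Section 5 shows that it cannot be relaxed to $b=O(k)$.

### 2.2 One-Step and Iterative Decoders

For an integer vector $w$ with $\|w\|_\infty\le 2^B$, the product $F^\top w$ takes $O(B+L)$ probes per codeword. Top-$k$ and MAP decoding therefore have access exponent $0$.

A **$T$-step decoder** uses at most $T$ products $F^\top w$ and at most $T$ products $Fv$, with arbitrary computation in between. The vectors may be dense, and their entries are integers of $N^{o(1)}$ bits. Fixed-point entries reduce to this case by scaling. An example is gMP, which repeatedly correlates the dictionary with the residual $y-F\hat x$.

Such a decoder has $b\le TN^{o(1)}$ and $m\le kT$. If $T\le N^{\alpha+o(1)}$ with $0\le\alpha<\min(\eta,1-\eta)$, it has access exponent $\eta+\alpha$.

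## 3 Counting Bounds

The entropy of $Y$ is of order $d\ln k$, far more than $H$. Fano's inequality applied to $(F,Y)$ therefore cannot give our lower bounds. We use instead the fact that a sum of partly known codewords is almost as spread out as a sum of unknown ones.

**Proposition 1.** *Let $u\ge2$, and let $\mu_1,\dots,\mu_u$ be nonnegative measures on $\{-1,1\}^d$ of mass at most one. Suppose $\mu_i(f)\le2^{\Delta_i-d}$ for all $f$, where the numbers $\Delta_i\ge0$ have average at most $\bar\Delta$. Then, for every $r$,*

$$(\mu_1*\cdots*\mu_u)(r)\le\Big(\frac{2}{\pi(u-1)}\Big)^{d/2}(2u)^{(\bar\Delta+1)/2}.$$

The proof is in Appendix A. Informally, it explains the constant $2$ as follows. There are about $(\pi ek/2)^{d/2}$ typical codes $y$. A decoder that knows $o(k)$ bits about each codeword can name a $k$-set summing to a given $y$ with probability at most about $(2/\pi k)^{d/2}$. So it can serve only about $e^{d/2}$ of the $e^H$ possible messages.

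Two further arguments are needed. For $\nu<\eta$, the count must be accurate to a factor $\exp(N^{\nu+o(1)})$. For $\nu\ge\eta$, the decoder can afford to read all $k$ active codewords, and we must show that it cannot find them.

## 4 Main Results

Define

$$\gamma^*(\eta,\nu)=\Big(\sqrt{1-\nu}+\sqrt{(\eta-\nu)_+}\Big)^2,\qquad C^*(\eta,\nu)=\frac{2\gamma^*(\eta,\nu)}{1-\eta}.$$

All statements refer to the regime (2), and $\hat X$ is the output of the decoder.

### 4.1 Necessary and Sufficient Conditions

The first converse concerns small budgets.

**Proposition 2.** *If $0\le\nu<\eta$ and $\gamma<\gamma^*(\eta,\nu)$, every decoder with access exponent $\nu$ satisfies $\mathrm P(\hat X=X)\to0$.*

For larger budgets, even partial recovery is impossible below the threshold.

**Proposition 3.** *Let $\eta\le\nu<1$ and $\gamma<1-\nu$. If a decoder with access exponent $\nu$ outputs at most $N^{\nu+o(1)}$ indices, then $|\hat X\cap X|/k\to0$ in probability.*

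Both converses are tight.

**Proposition 4.** *If $0\le\nu<1$ and $\gamma>\gamma^*(\eta,\nu)$, some decoder with access exponent $\nu$ satisfies $\mathrm P(\hat X=X)\to1$. For $\nu\le\eta$, it uses $(1+o(1))Nd$ multiply-add operations. For $\nu=\eta$, it can be implemented as a two-step decoder.*

These are proved in Appendices B, C and D. Substituting $d/H\to2\gamma/(1-\eta)$ gives our main conclusion.

**Theorem 1.** *Let $k=N^{\eta+o(1)}$ with $0<\eta<1$, let $0\le\nu<1$, and suppose $d/H\to C\in(0,\infty)$.*

- *If $C>C^*(\eta,\nu)$, some decoder with access exponent $\nu$ recovers $X$ with high probability.*
- *If $C<C^*(\eta,\nu)$, every decoder with access exponent $\nu$ fails with high probability.*

### 4.2 Consequences for One-Step and Iterative Methods

**Corollary 1.** *Let $0<\eta<1$.*

1. *The constants in (1) satisfy*
$$C(\eta;\text{top-}k)=C(\eta;\mathrm{MAP})=\frac{2(1+\sqrt\eta)}{1-\sqrt\eta}.$$
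2. *For $2\le T\le N^{o(1)}$, the critical value of $d/H$ for the best $T$-step decoder is $2$.*
3. *If $T\le N^{\alpha+o(1)}$ with $0\le\alpha<\min(\eta,1-\eta)$, every $T$-step decoder fails with high probability when $\lim d/H<2-2\alpha/(1-\eta)$.*

*Proof.* For the first claim, apply Theorem 1 with $\nu=0$, $k=\lfloor N^\eta\rfloor$ and $d=\lceil CH\rceil$. This gives $C(\eta;\text{top-}k)\ge C^*(\eta,0)$, which equals the upper bound in (1). The third claim is Theorem 1 with $\nu=\eta+\alpha$. The second follows from the case $\alpha=0$ and Proposition 4. $\square$

### 4.3 Comparison with Compressive Sensing

Iterative recovery algorithms are usually analyzed one at a time. Corollary 1 bounds all of them together on Rademacher dictionaries, provided they use $N^{o(1)}$ finite-precision products. The operations between products need not be continuous, coordinatewise or efficient. They may, for instance, exploit the integrality of $Y$.

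In the leading constant, the whole benefit of iteration arrives at the second step. That step reduces the required dimension by the factor $(1+\sqrt\eta)/(1-\sqrt\eta)$. Any further constant-factor reduction takes $N^{\Omega(1)}$ steps.

## 5 Are the Restrictions Necessary?

For any $\epsilon>0$, the first $(2+\epsilon)k(1-\eta)/\eta$ equations of $Y=FX$ determine $X$ with high probability (Feige & Lellouche, 2020, Equation (2)). A decoder with $b=O(k)$ can read these rows and search exhaustively, so it succeeds at every positive limit of $d/H$. The condition $b=o(k)$ is therefore optimal in order.

Theorem 1 is not a lower bound for all polynomial-time algorithms, since those may read the whole dictionary. It also charges for any preprocessing of $F$. A readout vector computed from its own codeword is covered by probes, but a readout matrix trained jointly on the whole dictionary need not be.

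The distribution of the dictionary matters too. Specially designed matrices allow efficient decoding with $O(k)$ rows (Hahn-Klimroth & Müller, 2021). Finally, we do not claim that part 3 of Corollary 1 is tight for $\alpha>0$, because the decoder attaining $C^*(\eta,\eta+\alpha)$ spends its budget on individual codewords.

## 6 Summary and Conclusions

The information that can be read from a Rademacher superposition code is an explicit function of the sparsity and of the decoder's access to the dictionary. Top-$k$ has the best constant among decoders that see few bits of each codeword. A second step raises the rate to half a nat per dimension, and a subpolynomial number of further steps cannot raise it again.

## A Basic Results on Sums of Codewords

We often use Hoeffding's inequality: for uniform $f\in\{-1,1\}^n$ and $a>0$, we have $\mathrm P(\langle f,w\rangle\ge a)\le\exp(-a^2/(2\|w\|^2))$. Inequalities involving $N$ are asserted for large $N$.

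### A.1 Proof of Proposition 1

We need the following theorem (Kovač, 2022, Corollary 2, completing work of de Dios Pont et al.).

> For every integer $j\ge1$ and every $A\subseteq\{0,1\}^d$, the number $E_j(A)$ of solutions in $A^{2j}$ of $a_1+\dots+a_j=a_{j+1}+\dots+a_{2j}$ is at most $|A|^{\log_2\binom{2j}{j}}$.

If $u$ is odd, discard a measure with largest $\Delta_i$. This cannot decrease the maximum of the convolution or increase the average of the $\Delta_i$. We are left with $2j\ge u-1$ measures.

Put $h_i=\max(0,\lfloor d-\Delta_i\rfloor)$. Each $\mu_i$ is dominated by a probability measure whose atoms are at most $2^{-h_i}$. The extreme points of the set of such probability measures are uniform on $2^{h_i}$ points. By multilinearity, we may assume that $\mu_i$ is uniform on a set $A_i$ of this size.

Identify the cube affinely with $\{0,1\}^d$ and take Fourier transforms on $(\mathbb R/\mathbb Z)^d$. Since $\binom{2j}j4^{-j}\le(\pi j)^{-1/2}$,

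$$\|\hat\mu_i\|_{2j}^{2j}=\frac{E_j(A_i)}{|A_i|^{2j}}\le\left[\binom{2j}{j}4^{-j}\right]^{h_i}\le\kappa^{h_i},\qquad\kappa=\sqrt{\frac2{\pi(u-1)}}<1.$$

By Fourier inversion and Hölder's inequality, every atom of the convolution is at most $\prod_i\|\hat\mu_i\|_{2j}\le\kappa^{d-\bar\Delta-1}$. The result follows from $\kappa^{-2}\le2u$. $\square$

### A.2 Typical Codes

Let $\mathcal Y$ be the set of $y\in(k+2\mathbb Z)^d$ such that

$$\big|\|y\|^2/(kd)-1\big|\le1/L,\qquad\|y\|_\infty\le L\sqrt k.$$

**Lemma 1.** *With high probability $Y\in\mathcal Y$. Moreover,*

$$\sum_{y\in\mathcal Y}e^{-\|y\|^2/(2k)}\le(1+o(1))\Big(\frac{\pi k}2\Big)^{d/2},\qquad|\mathcal Y|\le\Big(\frac{\pi ek}2\Big)^{d/2}e^{o(d)}.$$

*Proof.* The coordinates $Y_j$ are independent sums of $k$ signs, with $\mathrm EY_j^2=k$ and $\operatorname{Var}(Y_j^2)\le2k^2$. Chebyshev's and Hoeffding's inequalities give $\mathrm P(Y\notin\mathcal Y)\le2L^2/d+2de^{-L^2/2}=o(1)$.

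By Poisson summation,

$$\sum_{a\in k+2\mathbb Z}e^{-a^2/(2k)}=\sqrt{\frac{\pi k}2}\sum_{\xi\in\mathbb Z}(-1)^{k\xi}e^{-\pi^2k\xi^2/2}=\sqrt{\frac{\pi k}2}\,\big(1+O(e^{-k})\big).$$

Taking the $d$th power proves the first bound. The second follows because each $y\in\mathcal Y$ contributes $e^{-d/2+o(d)}$ to the sum. $\square$

### A.3 Tilted Codewords

For $y\in\mathcal Y$, define the score $\lambda(f)=\langle f,y\rangle/d$ and the product probability measures

$$P_t(f)=2^{-d}\exp\big(t\langle f,y\rangle/k-\psi(t)\big),\qquad\psi(t)=\sum_{j=1}^d\ln\cosh(ty_j/k).$$

**Lemma 2.** *For fixed $s,t\in\mathbb R$ and $\delta>0$, uniformly over $y\in\mathcal Y$,*

$$P_s(|\lambda-t|\le\delta)\ge N^{-\gamma(s-t)^2-o(1)}.$$

*Proof.* Since $\|y\|_\infty/k\to0$, we have $\psi(t)=(\gamma t^2+o(1))L$. Under $P_t$, the score has mean $d^{-1}\sum_jy_j\tanh(ty_j/k)=t+o(1)$ and variance at most $\|y\|^2/d^2=O(1/L)$.

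Hence $P_t(|\lambda-t|\le\delta_N)\ge1/2$ for some sequence $\delta_N\to0$ independent of $y$. On this event,

$$\frac{P_s(f)}{P_t(f)}=N^{2\gamma t(s-t)-\gamma s^2+\gamma t^2+o(1)}=N^{-\gamma(s-t)^2+o(1)}.\qquad\square$$

## B Proof of Proposition 2

Assume $\nu<\eta$ and $\gamma<\gamma^*(\eta,\nu)$. We fix the decoder's random seed; all bounds will be uniform in it. Let $Q$ be the uniform law on dictionaries. We will run the decoder on a fixed input $y\in\mathcal Y$ with $F\sim Q$, whether or not $y$ is a sum of $k$ codewords.

*Reduction to probes.* Since $m<k$, each synthesis costs the size of its support. Replace it by $d$ probes of each codeword in that support. Also append $O(L)$ probes per codeword to reveal every $\langle F_i,y\rangle$. Any $k$ codewords now receive at most $kw$ probes in total, where

$$w=b+md/k+O(L)\le N^{\nu+o(1)}.$$

For each $y$, the possible transcripts partition the dictionaries into **boxes** $R=A_1\times\dots\times A_N$, with $A_i\subseteq\{-1,1\}^d$. The output $\hat x$ and all scores are constant on a box. Put $\Delta_i(R)=d-\log_2|A_i|$.

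*The active codewords remain nearly uniform.* Condition on $X=x$ and on the codewords outside $x$. For each $y$, at most $2^{kw}$ boxes are compatible with this conditioning. Each has conditional probability $2^{-\sum_{i\in x}\Delta_i(R)}$.

Take a union bound over $y\in\mathcal Y$ and these boxes. Outside an event of probability $\mathrm P(Y\notin\mathcal Y)+2^{-k}$, the box reached on input $Y$ satisfies

$$\frac1k\sum_{i\in X}\Delta_i(R)\le\bar\Delta:=w+\frac{\log_2|\mathcal Y|}k+1\le N^{\nu+o(1)}.$$

Call a box *admissible* if its output $\hat x$ has $k$ elements and $\sum_{i\in\hat x}\Delta_i(R)\le k\bar\Delta$. Since $X$ is uniform and independent of $F$,

$$\mathrm P(\hat X=X)\le o(1)+\binom Nk^{-1}\sum_{y\in\mathcal Y}\ \sum_{R\text{ admissible}}Q(R)\,Q(F\hat x=y\mid R).\tag{3}$$

The codewords are independent under $Q(\cdot\mid R)$. So Proposition 1 bounds the last factor by $(2/\pi k)^{d/2}e^K$, where $K=O(d/k+\bar\Delta L)\le N^{\nu+o(1)}$.

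*Comparison with independent scores.* If $F\hat x=y$, then $\sum_{i\in\hat x}\langle F_i,y\rangle=\|y\|^2$. Scores are constant on boxes. Every box contributing to (3) therefore lies in the event $E_y$ that the $k$ largest inner products $\langle F_i,y\rangle$ sum to at least $\|y\|^2$.

Let $G_y$ be the event $\min_{i\le k}\lambda(F_i)\ge\max_{i>k}\lambda(F_i)$. Let $\tilde P_y=P_1^{\otimes k}\otimes P_0^{\otimes(N-k)}$, with the measures of Appendix A.3. By symmetry and a change of measure,

$$\binom Nk^{-1}Q(E_y)\le Q\Big(G_y,\ \sum_{i\le k}\langle F_i,y\rangle\ge\|y\|^2\Big)\le e^{k\psi(1)-\|y\|^2/k}\,\tilde P_y(G_y).$$

Since $\ln\cosh a\le a^2/2$, the exponential factor is at most $e^{-\|y\|^2/(2k)}$. Substituting into (3) and using Lemma 1 gives

$$\mathrm P(\hat X=X)\le o(1)+(1+o(1))\,e^K\max_{y\in\mathcal Y}\tilde P_y(G_y).\tag{4}$$

*Independent scores rarely separate.* Put $\tau=\sqrt{(1-\nu)/\gamma^*(\eta,\nu)}\in(0,1)$. The assumption on $\gamma$ gives

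$$\gamma\tau^2<1-\nu,\qquad\gamma(1-\tau)^2<\eta-\nu.$$

Apply Lemma 2 with $s=0$ and $t$ slightly above $\tau$, and then with $s=1$ and $t$ slightly below $\tau$. For some fixed $c>0$, uniformly in $y$,

$$(N-k)P_0(\lambda>\tau)\ge N^{\nu+c},\qquad kP_1(\lambda<\tau)\ge N^{\nu+c}.$$

On $G_y$, either none of the last $N-k$ scores exceeds $\tau$, or none of the first $k$ falls below it. By independence, $\tilde P_y(G_y)\le2\exp(-N^{\nu+c})$. As $K\le N^{\nu+o(1)}$, the right side of (4) tends to zero. $\square$

## C Proof of Proposition 3

Assume $\eta\le\nu<1$ and $\gamma<1-\nu$. Fix any $\epsilon\in(0,1)$ small enough that

$$\frac{\gamma}{1-\epsilon}<1-\nu,\tag{5}$$

and put $s=\lfloor\epsilon k\rfloor$ and $u=k-s$. It suffices to prove that $|\hat X\cap X|<s$ with high probability. We may assume that the decoder finishes by reading each codeword in its output, since this preserves its access exponent.

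We will define a growing set of *exposed* codewords that includes every codeword read. It gains at most one active codeword at a time. We then show that it is unlikely ever to contain exactly $s$ of them.

### C.1 Sections and Exposed Codewords

Let $n=\lfloor N/k\rfloor$. Generate $X$ by choosing $k$ disjoint $n$-subsets of $[N]$ uniformly at random, and then one uniform index from each. We call these subsets **sections**. By symmetry, $X$ has the required law.

Condition on the sections, on the codewords outside them, and on the decoder's seed. All bounds below are uniform in this conditioning. From now on, indices range over the sections, and $Q$ is the uniform law of their codewords. The set $X$ is independent of these codewords and is uniform over the $n^k$ *transversals*, meaning the sets with one index in each section.

Replace a synthesis $Fv$ by successive messages $\sum_{i\in I}v_iF_i$, one from each section $I$ that meets the support of $v$. These determine $Fv$, and their number is at most the cost of the synthesis. Regard a probe as a one-bit message from its section.

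A run then has at most $Nb+m\le t_*:=2N^2$ messages. We pad it to length $t_*$ with empty messages. The synthesis messages together take at most $2^D$ values, where

$$D=md\log_2(2N2^B+1)\le dN^{\nu+o(1)}.$$

For a fixed input $y$, the first $t$ messages partition the dictionaries into **cells**. Each message depends on one section, so each cell $R$ is a product over sections. In particular, different sections are independent under $Q(\cdot\mid R)$.

Along a run, let $\mu_{i,t}$ be the law of $F_i$ under $Q$ conditioned on the cell at time $t$. Set $\Delta=4b+k/L=o(k)$ and define

$$K_{i,t}=\{f:\mu_{i,t'}(f)>2^{\Delta-d}\text{ for some }t'\le t\},\qquad M_t=\{i:F_i\in K_{i,t}\}.$$

The indices in $M_t$ are **exposed**. The list $K_{i,t}$ is determined by $y$ and the first $t$ messages, and has at most $t_*2^{d-\Delta}$ elements.

We have $M_0=\varnothing$. A codeword read in full is exposed, since $\Delta<d$. A message changes only the lists in its own section, so it increases $|M_t\cap X|$ by at most one. Therefore

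$$|\hat X\cap X|\ge s\quad\Longrightarrow\quad|M_t\cap X|=s\text{ for some }1\le t\le t_*.\tag{6}$$

**Lemma 3.** *Let $m_*=\lceil2(D+2dL^2)/\Delta\rceil$. Then $m_*\le N^{\nu+o(1)}$, and for each fixed input $y$,*

$$Q(|M_{t_*}|\ge m_*)\le e^{-dL^2}.$$

*Proof.* The first claim follows from $d/\Delta=O(L^2)$.

Fix a set $J$ of $m_*$ indices and condition on the other codewords. The transcript is determined by the synthesis messages and the answers to probes of $J$. It thus has at most $2^{D+bm_*}$ possible values. For the lists of any one transcript, the probability that $F_i\in K_{i,t_*}$ for all $i\in J$ is at most $(t_*2^{-\Delta})^{m_*}$.

Sum over transcripts and over $J$. Since $b+\log_2(Nt_*)\le\Delta/2$, the total is at most

$$2^D\big(Nt_*2^{b-\Delta}\big)^{m_*}\le2^{D-\Delta m_*/2}\le e^{-dL^2}.\qquad\square$$

### C.2 Correlations with the Residual

Put $\delta=L^{-1/4}$ and $w=\lfloor\delta k\rfloor$. Define

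$$\Gamma=\{r\in\mathbb Z^d:\|r\|_\infty\le k,\ \|r\|^2\le(1+\delta)ud\},\qquad\mathcal H_r=\{f:\langle f,r\rangle\ge(1-\delta)d\}.$$

**Lemma 4.** *With high probability, the following holds for every $U\subseteq X$ of size $u$. The vector $r=\sum_{i\in U}F_i$ lies in $\Gamma$, and $F_i\in\mathcal H_r$ for all but at most $w$ indices $i\in U$.*

*Proof.* For $d\ge k$, a $d\times k$ matrix $A$ of independent signs satisfies $\|A^\top A/d-I\|\le C_0\sqrt{k/d}$ with probability at least $1-2e^{-k}$, for an absolute constant $C_0$ (Vershynin, 2018, Theorem 4.6.1). Apply this to the active codewords, and write $\rho=C_0\sqrt{k/d}=O(L^{-1/2})$. For every $U$, we obtain

$$\|r\|^2\le(1+\rho)ud,\qquad\sum_{i\in U}\big(\langle F_i,r\rangle/d-1\big)^2\le\rho^2u.$$

Thus $r\in\Gamma$, and the number of exceptions is at most $\rho^2k/\delta^2=O(kL^{-1/2})\le w$. $\square$

For fixed $r\in\Gamma$, Hoeffding's inequality bounds the probability that a uniform codeword lies in $\mathcal H_r$ by

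$$p=\exp\Big(-\frac{(1-\delta)^2d}{2(1+\delta)u}\Big)=N^{-\gamma/(1-\epsilon)+o(1)}.$$

Let $Z_r$ count the indices $i$ with $F_i\in\mathcal H_r$, and set $z=2Np+dL^2$. Since $\mathrm E_Qe^{Z_r}\le e^{(e-1)Np}$, we have $Q(Z_r\ge z)\le e^{-dL^2}$. By (5) and $\nu\ge\eta$, the first term of $z$ dominates, so

$$z=N^{1-\gamma/(1-\epsilon)+o(1)}.\tag{7}$$

Let $\mathcal B$ be the set of dictionaries for which $Z_r\ge z$ for some $r\in\Gamma$, or $|M_{t_*}|\ge m_*$ on some input $y\in\mathcal Y$. Both $\Gamma$ and $\mathcal Y$ have size $e^{O(dL)}$. Hence $Q(\mathcal B)\le e^{-dL^2+O(dL)}$.

Call a cell $R$ *good* if $Q(\mathcal B\mid R)\le1/N$. By Markov's inequality, the probability that $F$ lies in a cell that is not good, for some $y\in\mathcal Y$ and $1\le t\le t_*$, is at most

$$|\mathcal Y|\,t_*N\,Q(\mathcal B)=o(1).\tag{8}$$

For a good cell at time $t$, abbreviate $\mu_i=\mu_{i,t}$ and $K_i=K_{i,t}$. Both $|M_t|$ and $Z_r$ are always at most $N$. Their expectations under $Q(\cdot\mid R)$ therefore satisfy

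$$\sum_i\mu_i(K_i)\le m_*+1,\qquad\sum_i\mu_i(\mathcal H_r)\le z+1\quad\text{for all }r\in\Gamma.\tag{9}$$

### C.3 The Forbidden Overlap

Fix $y\in\mathcal Y$, a time $t$, and a good cell $R$ for that input and time. Consider disjoint sets $S,V,W$ of sizes $s,u-w,w$ whose union is a transversal. Write $r=y-\sum_{i\in S}F_i$. Let $\mathcal E(S,V,W)$ be the event that:

- $F_i\in K_i$ for $i\in S$, and $F_i\notin K_i$ for $i\in V\cup W$;
- $r\in\Gamma$, and $F_i\in\mathcal H_r$ for $i\in V$;
- $\sum_{i\in V\cup W}F_i=r$.

Suppose $|\hat X\cap X|\ge s$. By (6), (8) and Lemmas 1 and 4, outside an event of probability $o(1)$, one of these events occurs with $y=Y$, $S=M_t\cap X$ and $S\cup V\cup W=X$. Each transversal equals $X$ with probability $n^{-k}$, independently of $F$. Hence

$$\mathrm P(|\hat X\cap X|\ge s)\le o(1)+n^{-k}\sum_{y,t}\ \sum_{R\text{ good}}Q(R)\sum_{S,V,W}Q(\mathcal E(S,V,W)\mid R).\tag{10}$$

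To bound the innermost sum, fix $S$ and condition on its codewords, with $r\in\Gamma$. The indices in $V\cup W$ lie in distinct sections, none of which meets $S$. Their codewords are thus still independent, with laws $\mu_i$.

Put $p_i(r)=\mu_i(\mathcal H_r)+1/N$. For $i\in V$, restrict $\mu_i$ to $\mathcal H_r\setminus K_i$ and divide by $p_i(r)$. For $i\in W$, restrict $\mu_i$ to the complement of $K_i$. Each resulting measure has mass at most one and atoms at most $N2^{\Delta-d}$. By Proposition 1, the conditional probability of $\mathcal E(S,V,W)$ is at most $A\prod_{i\in V}p_i(r)$, where

$$A=\Big(\frac2{\pi(u-1)}\Big)^{d/2}(2u)^{(\Delta+\log_2N+1)/2}=\Big(\frac2{\pi u}\Big)^{d/2}e^{o(d)}.$$

The last equality uses $\Delta=o(k)$.

By (9), $\sum_ip_i(r)\le z+2$. The sum of $\prod_{i\in V}p_i(r)$ over $V$ is therefore at most $(z+2)^{u-w}/(u-w)!$. There are at most $N^w$ choices of $W$. Neither bound depends on $r$.

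The codewords of $S$ all lie in their lists with probability $\prod_{i\in S}\mu_i(K_i)$. By (9), these probabilities sum over $S$ to at most $(m_*+1)^s/s!$. Thus the second term of (10) is at most

$$t_*N^w\cdot|\mathcal Y|A\cdot n^{-k}\cdot\frac{(m_*+1)^s}{s!}\cdot\frac{(z+2)^{u-w}}{(u-w)!}.$$

Take the logarithm of each factor and divide by $kL$. Lemmas 1 and 3, equation (7), and $j!\ge(j/e)^j$ give the following upper bounds, up to $o(1)$.

| Factor | Normalized logarithm |
|---|---|
| $t_*N^w$ | $0$ |
| $\lvert\mathcal Y\rvert A$ | $\gamma+\gamma\ln\frac1{1-\epsilon}$ |
| $n^{-k}$ | $-(1-\eta)$ |
| $(m_*+1)^s/s!$ | $\epsilon(\nu-\eta)$ |
| $(z+2)^{u-w}/(u-w)!$ | $(1-\epsilon)(1-\eta)-\gamma$ |

Their sum is

$$\gamma\ln\frac1{1-\epsilon}-\epsilon(1-\nu)\le\epsilon\Big(\frac\gamma{1-\epsilon}-(1-\nu)\Big),$$

which is negative by (5). So (10) tends to zero. As $\epsilon$ can be arbitrarily small, the proposition follows. $\square$

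## D Proof of Proposition 4

Assume $\gamma>\gamma^*(\eta,\nu)$ and put $\theta=\min(\nu,\eta)$. Since $\sqrt\gamma>\sqrt{1-\nu}+\sqrt{\eta-\theta}$, we can choose $\tau\in(0,1)$ and $c>0$ with

$$\gamma\tau^2>1-\nu+2c,\qquad\gamma(1-\tau)^2>\eta-\theta+2c.$$

If $\nu>0$, we also require $c<\theta$. Put $q=N^{\theta-c/2}$.

Divide the rows into three blocks, of sizes

$$d_2=\begin{cases}\lceil10k/c\rceil&\nu>\eta\\0&\nu\le\eta,\end{cases}\qquad d_3=\begin{cases}\lceil qL^2\rceil&\nu>0\\0&\nu=0,\end{cases}\qquad d_1=d-d_2-d_3.$$

Then $d_1=(2\gamma+o(1))kL$. Superscripts indicate blocks. We condition on $X$ throughout.

*Screening.* Form the set $M=\{i:\langle F_i^{(1)},Y^{(1)}\rangle\ge\tau d_1\}$.

For $i\notin X$, the inner product is a sum of $kd_1$ independent signs. For $i\in X$, it is $d_1$ plus a sum of $(k-1)d_1$ independent signs. As in Lemma 3 of GM, Hoeffding's inequality gives

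$$\mathrm E|M\setminus X|\le Ne^{-\tau^2d_1/(2k)}\le N^{\nu-2c},\qquad\mathrm E|X\setminus M|\le ke^{-(1-\tau)^2d_1/(2k)}\le N^{\theta-2c}.$$

By Markov's inequality, with high probability

$$|M\setminus X|\le N^{\nu-c},\qquad|X\setminus M|\le N^{\theta-c}.\tag{11}$$

If $\nu=0$, this means $M=X$, and we stop. If $0<\nu\le\eta$, the estimate $X'=M$ satisfies $|X'\triangle X|\le q$, and we proceed to the correction stage.

*Search, when $\nu>\eta$.* Abort if $|M|>N^\nu$, which does not happen under (11). Otherwise read the codewords in $M$. Let $X'$ be the first set $x'\subseteq M$ of size at most $k$, in a fixed order, that satisfies

$$\|Y^{(2)}-F^{(2)}x'\|_\infty\le a:=LN^{(\eta-c)/2}.$$

Abort if there is none.

The second block is independent of $M$. Under (11), the set $X\cap M$ passes this test with probability at least $1-2d_2e^{-L^2/2}$.

A sum of $j$ independent signs has no atom larger than $j^{-1/2}$. So a fixed $x'$ with $|x'\triangle X|>q$ passes with probability at most

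$$\Big(\frac{2a+1}{\sqrt q}\Big)^{d_2}\le N^{-cd_2/5}\le N^{-2k}.$$

There are at most $(N+1)^k$ candidates. With high probability, therefore, $X'$ exists and $|X'\triangle X|\le q$.

*Correction.* Read the third block, using $d_3$ probes per codeword. The error vector $\xi=X-X'\in\{-1,0,1\}^N$ is independent of this block. Compute

$$\hat\xi_i=\frac1{d_3}\big\langle F_i^{(3)},\,Y^{(3)}-F^{(3)}X'\big\rangle.$$

When $\xi$ has at most $q$ nonzero entries, $d_3(\hat\xi_i-\xi_i)$ is a sum of at most $qd_3$ independent signs. Hence

$$\mathrm P\big(\|\hat\xi-\xi\|_\infty\ge1/2\big)\le2Ne^{-d_3/(8q)}\le2Ne^{-L^2/8}=o(1).$$

Rounding $\hat\xi$ and adding it to $X'$ recovers $X$ with high probability.

*Resources.* The decoder has $b=d_3+O(L)$, which is both $o(k)$ and at most $N^{\nu+o(1)}$. Its synthesis cost is at most $N^\nu$. It therefore has access exponent $\nu$.

For $\nu\le\eta$ there is no search, and the arithmetic cost is $Nd_1+O(Nd_3+N)=(1+o(1))Nd$. Screening is then one product with $F^\top$. The correction can be carried out by the product $FX'$ and a second product with $F^\top$, where vectors are padded with zeros outside the relevant block. This gives the two-step implementation. $\square$
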